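# How far Bures–Wasserstein dependence can be from copula-based Wasserstein dependence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under a Gaussian copula, Wasserstein dependence between random vectors can be measured on the unit cube, or on the normal scores through the Bures–Wasserstein distance. We quantify how much is lost by replacing the first with the second. If two $q\times q$ correlation matrices are at Bures–Wasserstein distance $\delta$, the squared Wasserstein distance between their copulas is at least a universal constant times
$$\delta^2q^{-1}\ln q+\delta^3q^{-1/2}\ln^{3/2}(4q/\delta^2).$$
For every $q\ge2$ and $0<\delta^2\le q/3$, this order is attained by a Gaussian copula and the product of its two marginal copulas. We also construct Gaussian copulas of growing dimension whose two normalized Bures–Wasserstein coefficients tend to one, while their two copula-based coefficients tend to zero. For one variable against a random vector, and for the coefficient based on the distance to the product copula, our rate $q^{-1/3}\ln q$ is optimal up to a factor $(\ln q)^{1/3}$.

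**Keywords:** Bures–Wasserstein distance, Gaussian copula, High dimension, Lipschitz extension, Wasserstein dependence

## 1. Introduction

Optimal transport offers a natural way to quantify dependence between groups of variables; see [4] for a survey. Mordant and Segers [8] introduced two normalized $2$-Wasserstein coefficients for a pair of random vectors, together with versions that depend only on a covariance matrix. De Keyser and Gijbels [5] treated finitely many random vectors from a copula point of view. Their general coefficients use the Wasserstein distance between copula measures on $[0,1]^q$. Under a Gaussian copula they replace it by the Bures–Wasserstein distance between correlation matrices, which has a closed form, and they develop estimators intended for large $q$.

This replacement changes the scale on which mass is moved. For the bivariate comonotonicity and independence copulas, the squared distance is $1/10$ on the unit square and $4-2\sqrt2$ on the normal scores. Each value is maximal on its own scale, by recent results of Ansari [2] and Schrott [12]. One might hope that normalization largely removes the difference.

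The closest comparison of the two scales that we know of is Theorem 1 of Park and Gaynanova [10], on the nonparanormal transport metric of [13]. Its upper bound for the Wasserstein distance covers uniform margins. Its lower bound needs a Lipschitz transformation to normal scores, which excludes them. The moment bound of Gelbrich [6] does apply on the cube, but it compares the matrices of Spearman's rho rather than the latent correlation matrices.

Our purpose is to find the best possible lower bound on the copula scale, and its consequences for the coefficients of [5]. The bound is sharp, up to universal constants, jointly in the dimension $q$ and the Bures–Wasserstein distance $\delta\le\sqrt{q/3}$. The largest ratio of the two distances has order $\sqrt{q/\ln q}$. The best dimension-free comparison of the squared distances per coordinate has exponent $3/2$. Normalization does not repair the discrepancy: the same Gaussian copula can be almost maximally dependent on one scale and almost independent on the other.

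Section 2 recalls the coefficients. Section 3 compares the distances, and Section 4 compares the normalized coefficients. Section 5 lists what remains open. The proofs are in Appendices A and B.

## 2. Wasserstein dependence on two scales

Throughout, $q\ge2$, the Euclidean norm is $|\cdot|$, and $\phi$ and $\Phi$ are the standard normal density and distribution function. Univariate functions act on vectors componentwise. We write $a\lesssim b$ if $a\le Cb$ for a universal constant $C$, and $a\asymp b$ if $a\lesssim b\lesssim a$. A subscript indicates a parameter on which the constant may depend.

For $r\in\{1,2\}$, let $W_r^r(\mu,\mu')$ be the infimum of $\mathbb E|U-U'|^r$ over all couplings $U\sim\mu$, $U'\sim\mu'$. The quantity $W_2^2$ is additive over product measures (see, e.g., [9]). For positive semi-definite matrices $R,S$ one has (see, e.g., [3])
$$d_W^2(R,S):=W_2^2\{\mathcal N(0,R),\mathcal N(0,S)\}=\operatorname{tr}R+\operatorname{tr}S-2\operatorname{tr}\{(R^{1/2}SR^{1/2})^{1/2}\}.$$

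For a correlation matrix $R$, possibly singular, the Gaussian copula measure $\mu_R$ is the law of $\Phi(Z)$ with $Z\sim\mathcal N(0,R)$. Since $\phi\le(2\pi)^{-1/2}$,
$$W_1^2(\mu_R,\mu_S)\le W_2^2(\mu_R,\mu_S)\le\frac1{2\pi}d_W^2(R,S).\tag{1}$$

Partition the coordinates into $k\ge2$ groups of sizes $d_1,\dots,d_k$. Let $R_{11},\dots,R_{kk}$ be the diagonal blocks of $R$, and put $R_0=\operatorname{diag}(R_{11},\dots,R_{kk})$. Then $\mu_{R_0}$ is the product of the marginal copulas $\mu_{R_{ii}}$. For a coupling $\mu$ of these marginal copulas, set
$$T_1(\mu)=W_2^2(\mu,\mu_I)-W_2^2(\mu_{R_0},\mu_I),\qquad T_2(\mu)=W_2^2(\mu,\mu_{R_0}),$$
where $I$ is the identity matrix.

**Definition 1** ([5], Definitions 1 and 2). Let $\mathcal G$ be a compact set of couplings of the $\mu_{R_{ii}}$ that contains all Gaussian copulas with these marginals. The copula-based coefficients are
$$\mathcal D_r^{\rm cop}(R)=\frac{T_r(\mu_R)}{\sup_{\mu\in\mathcal G}T_r(\mu)},\qquad r\in\{1,2\}.$$
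The Bures–Wasserstein coefficients are
$$\mathcal D_1^{\rm BW}(R)=\frac{d_W^2(R,I)-d_W^2(R_0,I)}{\Delta_1},\qquad \mathcal D_2^{\rm BW}(R)=\frac{d_W^2(R,R_0)}{\Delta_2},$$
where $\Delta_r$ is the maximum of the numerator over correlation matrices with the given diagonal blocks.

The extreme choices for $\mathcal G$ are the Gaussian couplings and all couplings. Our results hold for every $\mathcal G$ in Definition 1 unless stated otherwise.

Let $\lambda_{1,i}\ge\lambda_{2,i}\ge\cdots$ be the eigenvalues of $R_{ii}$, completed by zeroes. Propositions 2 and 3 of [5] give
$$\Delta_r=2\sum_j\Big\{\sum_i\lambda_{j,i}^{r/2}-\Big(\sum_i\lambda_{j,i}^{r}\Big)^{1/2}\Big\}.\tag{2}$$
In particular, $1\le\Delta_2\le2q$. If $k=2$ and $d_1=1$, then $\Delta_1,\Delta_2\le2$.

## 3. Comparing the distances

### 3.1. The optimal lower bound

For $0<\delta^2\le2q$, define
$$\Psi(q,\delta)=\delta^2\left\{\frac{\ln q}{q}+\frac{\delta}{\sqrt q}\ln^{3/2}\Big(\frac{4q}{\delta^2}\Big)\right\}.$$
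Theorem 1 says how far (1) can be reversed.

**Theorem 1.**

(a) *For all distinct $q\times q$ correlation matrices $R,S$, with $\delta=d_W(R,S)$,*
$$W_2^2(\mu_R,\mu_S)\ge W_1^2(\mu_R,\mu_S)\gtrsim\Psi(q,\delta).$$

(b) *For every $q\ge2$ and $0<\delta^2\le q/3$, there is a $q\times q$ correlation matrix $R$, partitioned into two groups, such that $d_W(R,R_0)=\delta$, $\Delta_2\ge q/20$, and*
$$W_2^2(\mu_R,\mu_{R_0})\lesssim\Psi(q,\delta).$$

**Remark 1.** Letting $\delta\to0$ in (b) shows that
$$\sup_{R\ne S}\frac{d_W(R,S)}{W_2(\mu_R,\mu_S)}\asymp\sqrt{\frac q{\ln q}}.$$
With $t=d_W^2(R,S)/q$, part (a) and (1) give the dimension-free comparison
$$\{t\ln(4/t)\}^{3/2}\lesssim q^{-1}W_2^2(\mu_R,\mu_S)\lesssim t.$$
By (b), the left side has the optimal order for every $t\in(0,1/3]$ once $q$ is large enough.

The proof of (a) starts from a quadratic form that separates the two normal laws. This form is not Lipschitz on the copula scale, but it nearly satisfies a Lipschitz inequality between two sets of high probability. We extend it from these sets by McShane's formula [7], in the spirit of the Lipschitz truncation of [1].

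### 3.2. A principal component that is cheap to change

The matrices in Theorem 1(b) and in Section 4 come from the following construction.

**Example 1.** Take an integer $m\ge2$, positive integers $N_1,\dots,N_m$, and $\theta\in(0,1]$. Put
$$N=\sum_jN_j,\qquad \nu_j=N_j/N,\qquad \sigma^2=\frac1{60\ln m}.$$
Let $\xi,x_1,\dots,x_m,\zeta_1,\dots,\zeta_m$ be independent standard normal variables, and define
$$y_j=\theta\xi+\zeta_j-\sum_l\nu_l\zeta_l,\qquad \alpha_j=\{1-\sigma^2\operatorname{Var}(y_j)\}^{1/2}.$$
Note that $\operatorname{Var}(y_j)\le3$. Let $B(x,y)\in\mathbb R^{2N}$ consist, for each $j$, of $N_j$ copies of $\alpha_jx_j+\sigma y_j$ and $N_j$ copies of $\alpha_jx_j-\sigma y_j$. This is a Gaussian vector with standard normal components.

Let $u$ be the unit vector with entries $\pm(2N)^{-1/2}$, the sign being that in front of $\sigma y_j$. Since $\sum_j\nu_jy_j=\theta\xi$,
$$B(x,y)=\sqrt\Lambda\,\xi u+B^\circ,\qquad \Lambda=2N\sigma^2\theta^2,\tag{3}$$
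where $B^\circ$ is orthogonal to $u$ and independent of $\xi$. Thus $\xi$ is a standardized principal component with eigenvalue $\Lambda$.

On the copula scale, one can change $\xi$ by moving only those $y_j$ for which $|x_j|$ is extreme. There $\Phi$ is almost flat, so the move costs little. Equal multiplicities $N_j$ suffice in Section 4. For Theorem 1(b) we take $N_j$ roughly proportional to $j^{-3/4}$, which produces the exact logarithmic factor.

## 4. Comparing the dependence coefficients

Theorem 1 determines the worst ratio of the two versions of $\mathcal D_2$. It also determines their worst relation when $\Delta_2$ is of order $q$. By (2), this is the case, for instance, when all diagonal blocks are equal.

**Corollary 1.**

(a) *Let $\mathcal G$ consist of the Gaussian couplings. Taking the infimum over all partitions and all $q\times q$ correlation matrices $R\ne R_0$,*
$$\inf\frac{\mathcal D_2^{\rm cop}(R)}{\mathcal D_2^{\rm BW}(R)}\asymp\frac{\ln q}q.$$

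(b) *Suppose that $\Delta_2\ge aq$ for some $a>0$, and that $D=\mathcal D_2^{\rm BW}(R)>0$. Then*
$$D\Big\{\frac{\ln q}q+\sqrt D\,\ln^{3/2}(2/D)\Big\}\lesssim_a\mathcal D_2^{\rm cop}(R)\lesssim_aD.$$
*For $a=1/20$ and every $t\in(0,1/3]$, the lower bound is attained, up to a universal constant, by a matrix with $D\asymp t$.*

Without the condition on $\Delta_2$, the two families of coefficients can approach opposite ends of $[0,1]$. This already happens for one variable against a random vector.

**Theorem 2.** *Let $k=2$, $d_1=1$ and $d_2=q-1$.*

(a) *There is a universal $q_0$ with the following property. For $q\ge q_0$ and $1\le\Lambda\le q^{1/3}$, some positive definite correlation matrix $R$ satisfies, for both $r=1$ and $r=2$,*
$$\mathcal D_r^{\rm BW}(R)\ge1-\Lambda^{-r/2},\qquad \mathcal D_r^{\rm cop}(R)\lesssim\Big(\frac{\Lambda}{q^{1/3}}\Big)^{r/2}\ln q.$$

(b) *For every $q\ge2$ and every correlation matrix $R$,*
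$$\mathcal D_2^{\rm cop}(R)\gtrsim\frac{(\ln q)^{2/3}}{q^{1/3}}\,\mathcal D_2^{\rm BW}(R).$$

**Remark 2.** With $\Lambda=q^{1/6}$, both Bures–Wasserstein coefficients tend to one and both copula-based coefficients tend to zero. With $\Lambda>1$ fixed, $\mathcal D_2^{\rm BW}$ stays bounded away from zero while $\mathcal D_2^{\rm cop}\lesssim q^{-1/3}\ln q$. By (b), the exponent $1/3$ cannot be increased for this partition.

## 5. Discussion

The Bures–Wasserstein coefficients are margin-free measures in their own right, and our results do not affect their estimation theory in [5, 8]. However, even under an exactly Gaussian copula, they do not approximate the copula-based coefficients uniformly in the dimension. For $\mathcal D_2$, a dimension-free comparison remains available when $\Delta_2/q$ is bounded below, and this condition can be checked from (2).

Some questions are left open. We give no lower bound for $\mathcal D_1^{\rm cop}$. The two parts of Theorem 2 differ by a factor $(\ln q)^{1/3}$. For arbitrary partitions and Gaussian $\mathcal G$, Theorem 1(a), together with (1) and $\Delta_2\ge1$, gives $\mathcal D_2^{\rm cop}\gtrsim q^{-1/2}(\mathcal D_2^{\rm BW})^{3/2}$. We do not know whether other partitions allow a decay exponent larger than $1/3$ at a fixed value of $\mathcal D_2^{\rm BW}$.

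## Appendix A. Proofs of the results of Section 3

### A.1. Auxiliary lemmas

For $p\in(0,1/4]$, define $L\ge1$ by $\mathbb P(|X|>L)=p$, where $X$ is standard normal. Write $\bar z=\max\{-L,\min(z,L)\}$. Mills' inequalities give
$$\phi(L)\asymp pL,\qquad L^2\asymp\ln(1/p),\qquad \mathbb E|X-\bar X|^j\lesssim p/L^j\quad(j=1,2).\tag{4}$$
Since $L^2-z^2\ge L(L-z)$ on $[0,L]$, we also have
$$\mathbb E\,\phi(\bar X)^{-2}=\int_{-L}^L\frac{dz}{\phi(z)}+\frac p{\phi(L)^2}\le\frac4{L\phi(L)}+\frac p{\phi(L)^2}\lesssim\frac1{pL^2}.\tag{5}$$

**Lemma 1.** *Let $R,S$ be positive definite and $\delta=d_W(R,S)$. There is a symmetric matrix $M_0$ with*
$$\operatorname{tr}\{M_0(S-R)\}=\delta^2,\qquad \operatorname{tr}\{M_0(R+S)M_0\}\le\delta^2.$$

*Proof.* The positive definite matrix $J=R^{-1/2}(R^{1/2}SR^{1/2})^{1/2}R^{-1/2}$ satisfies $JRJ=S$ and $\delta^2=\operatorname{tr}\{(J-I)^2R\}$. Take $M_0=(J-I)(J+I)^{-1}$. The first trace equals $\operatorname{tr}\{M_0(J^2-I)R\}=\delta^2$. The second equals $\operatorname{tr}\{M_0^2(I+J^2)R\}$, and $M_0^2(I+J^2)\preceq(J-I)^2$. ∎

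The last step of the next proof compares the arithmetic and logarithmic means, as in the comparison of the Bures and Kubo–Mori metrics (see [11]).

**Lemma 2.** *Let $R$ be a covariance matrix with diagonal blocks $R_{11},R_{22}$ and off-diagonal block $v_1v_2^{\rm T}$, where $v_1,v_2$ are vectors. Put $s_i(\tau)=v_i^{\rm T}(R_{ii}+\tau I)^{-1}v_i$. Then*
$$d_W^2(R,R_0)\le2\int_0^\infty s_1(\tau)s_2(\tau)\,d\tau.$$
*If $R_{11}=v_1=1$, then also $d_W^2(R,R_0)\le4s_2(1)$.*

*Proof.* Adding $\varepsilon I$ to $R$ can only decrease the $s_i$, so by continuity we may assume that $R$ is positive definite. Choose bases in which $R_{11}=\operatorname{diag}(a_i)$ and $R_{22}=\operatorname{diag}(b_j)$. Apply Lemma 1 to $(R_0,R)$, and let $(m_{ij})$ be the off-diagonal block of $M_0$. Then
$$\delta^2=2\sum_{i,j}m_{ij}v_{1i}v_{2j},\qquad \sum_{i,j}m_{ij}^2(a_i+b_j)\le\operatorname{tr}(M_0R_0M_0)\le\delta^2.$$
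The Cauchy–Schwarz inequality gives $\delta^2\le4\sum_{i,j}v_{1i}^2v_{2j}^2/(a_i+b_j)$, which proves the second claim. The first follows from
$$\frac2{a+b}=\int_0^\infty\frac{d\tau}{\{(a+b)/2+\tau\}^2}\le\int_0^\infty\frac{d\tau}{(a+\tau)(b+\tau)}.\qquad∎$$

**Lemma 3.** *For $p\in(0,1/4]$, put $b=1/(L\sqrt p)$, and define $h$ by $h(0)=0$ and $h'(z)=\min\{1,b\phi(\bar z)\}$. There is a continuous function $H\ge0$ such that, for all real $z,z',y,y'$,*
$$(z'-z)^2\{y^2+y'^2+(z'-z)^2\}\le\{h(z')-h(z)\}^2\{H(z,y)+H(z',y')\}.$$
*Moreover, $\mathbb EH(X,Y)\lesssim1$ whenever $X$ is standard normal and $Y$ is an independent centred normal variable of variance at most one.*

*Proof.* Put $v=1/h'$. This function is even. On $[0,\infty)$ it is non-decreasing, while $v(z)e^{-z^2/2}$ is non-increasing. By (5), $\mathbb Ev(X)^2\lesssim1$.

By symmetry, assume that $|z|\le z'$ and $z\ne z'$. Set $z_+=\max(z,0)$ and $\kappa=z'^2-z_+^2$. Then $z'-z\le2(z'-z_+)\le2\sqrt\kappa$. On $[z_+,z']$, convexity gives $x^2-z_+^2\le\kappa(x-z_+)/(z'-z_+)$. Hence
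$$h(z')-h(z)\ge\frac1{v(z_+)}\int_{z_+}^{z'}e^{-(x^2-z_+^2)/2}\,dx\ge\frac{z'-z_+}{v(z_+)}\,\frac{1-e^{-\kappa/2}}{\kappa/2}\ge\frac{z'-z}{(2+\kappa)v(z_+)}.$$
By Young's inequality, $(2+\kappa)^2(y^2+y'^2+4\kappa)\lesssim1+y^6+y'^6+\kappa^3$. Furthermore, $v(z_+)\le\min\{v(z),v(z')\}$, and
$$\kappa^3v(z_+)^2\le6G(z'),\qquad\text{where}\quad G(z)=\int_0^{|z|}(z^2-x^2)^2\,x\,v(x)^2\,dx.$$
The stated inequality therefore holds with $H(z,y)=C\{(1+y^6)v(z)^2+G(z)\}$ for a universal $C$.

Finally, for $x\ge0$,
$$x\int_x^\infty(z^2-x^2)^2\phi(z)\,dz\le\int_x^\infty z(z^2-x^2)^2\phi(z)\,dz=8\phi(x).$$
Fubini's theorem gives $\mathbb EG(X)\le8\,\mathbb Ev(X)^2$, and the moment bound follows. ∎

**Lemma 4.** *In Example 1, put $w_j=\exp\{-(1-15\sigma^2)x_j^2\}\le1$.*

(a) *Fix $x\in\mathbb R^m$. If $(y,y')$ is centred and jointly Gaussian, with all variances at most $3$, then*
$$\mathbb E|\Phi(B(x,y))-\Phi(B(x,y'))|^2\lesssim\sigma^2\sum_jN_jw_j\,\mathbb E(y_j-y_j')^2.$$

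(b) *For standard normal $x$ and $1\le\ell\le m$, one has $\mathbb E\min_{j\le\ell}w_j\lesssim\ell^{-2}\ln m$.*

*Proof.* (a) By the mean value theorem, the squared difference in a coordinate with index $j$ is at most
$$\sigma^2(y_j-y_j')^2e^{-\alpha_j^2x_j^2}\big(e^{2\sigma|x_jy_j|}+e^{2\sigma|x_jy_j'|}\big).$$
Apply the Cauchy–Schwarz inequality, using $\alpha_j^2\ge1-3\sigma^2$ and
$$\mathbb E(y_j-y_j')^4=3\{\mathbb E(y_j-y_j')^2\}^2,\qquad \mathbb Ee^{4\sigma|x_jy_j|}\le2e^{24\sigma^2x_j^2},$$
together with the same bound for $y_j'$.

(b) Let $x_*=\max_{j\le\ell}|x_j|$. Then $P=2\{1-\Phi(x_*)\}$ is the minimum of $\ell$ independent uniform variables. Mills' inequalities and $\ln s\le s$ give
$$e^{-x_*^2}\lesssim P^2\ln(e/P)\le P^2\ln(e\ell)+P/\ell.$$
Since $\mathbb EP\le1/\ell$ and $\mathbb EP^2\le2/\ell^2$, we get $\mathbb Ee^{-x_*^2}\lesssim\ell^{-2}\ln m$. Now apply Jensen's inequality with the exponent $1-15\sigma^2\in(0,1)$, and note that $\ell^{30\sigma^2}\le\sqrt e$. ∎

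### A.2. Proof of Theorem 1(a)

By (1), both sides are continuous in $(R,S)$. We may thus assume that $R$ and $S$ are positive definite. Take $Z\sim\mathcal N(0,R)$ and $Z'=JZ\sim\mathcal N(0,S)$, with $J$ from Lemma 1, so that $\mathbb E|Z'-Z|^2=\delta^2$.

Fix $p\in(0,1/4]$, and take $b,h,H$ from Lemma 3. Decompose $h=\psi+\eta$, where $\psi(z)=h(\bar z)$. For $z,z'\in\mathbb R^q$,
$$|\psi(z')-\psi(z)|\le\min\{|z'-z|,\ b\,|\Phi(z')-\Phi(z)|\}.\tag{6}$$
Since $|\eta(z)|\le b\phi(L)|z-\bar z|$, the bounds (4) give
$$\mathbb P\{\eta(Z)\ne0\}\le qp,\qquad \mathbb E|\eta(Z)|^2\lesssim qp^2/L^2,\tag{7}$$
and the same holds for $Z'$.

**A quadratic test function.** Let $M=M_0-\operatorname{diag}(c_1,\dots,c_q)$, with $c_a=\{M_0(R+S)\}_{aa}/2$. A similar diagonal correction appears in the asymptotic variances of [5, 8]. Because $R$ and $S$ have unit diagonals,
$$\operatorname{tr}\{M(S-R)\}=\delta^2,\qquad \rho_a:=(MR)_{aa}=-(MS)_{aa},$$
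$$m_a^2:=\{M(R+S)M\}_{aa}=\{M_0(R+S)M_0\}_{aa}-2c_a^2.$$
In particular, $\sum_am_a^2\le\delta^2$. The Cauchy–Schwarz inequality gives $|\rho_a|\le m_a$.

Define linear forms $y_a,y_a'$ by
$$(Mz)_a=\rho_az_a+m_ay_a(z),\qquad (Mz')_a=-\rho_az_a'+m_ay_a'(z').$$
If $m_a=0$, row $a$ of $M$ vanishes, and we take both forms to be zero. The variable $y_a(Z)$ is centred normal, has variance at most one, and is independent of $Z_a$. The same holds for $y_a'(Z')$ and $Z_a'$.

Put $Q(z)=z^{\rm T}Mz$. Then $\mathbb E\{Q(Z')-Q(Z)\}=\delta^2$ and, for all $z,z'$,
$$Q(z')-Q(z)=\sum_a(z_a'-z_a)\big[m_a\{y_a(z)+y_a'(z')\}-\rho_a(z_a'-z_a)\big].$$
Lemma 3 and the Cauchy–Schwarz inequality yield
$$|Q(z')-Q(z)|\le|h(z')-h(z)|\,\{A(z)+A'(z')\}^{1/2},\tag{8}$$
where $A(z)=3\sum_am_a^2H(z_a,y_a(z))$, and $A'$ is defined likewise with $y_a'$. Both $\mathbb EA(Z)$ and $\mathbb EA'(Z')$ are at most $C_0\delta^2$, for a universal $C_0$.

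**Lipschitz extension.** Let $K\ge2$ be a large universal constant, fixed below. Call $p$ admissible if each of $|\eta(Z)|$ and $|\eta(Z')|$ exceeds $\delta/(16K)$ with probability at most $K^{-2}$. For admissible $p$, set
$$F=\{z:A(z)\le K^2\delta^2,\ |\eta(z)|\le\delta/(16K)\},$$
and define $F'$ likewise with $A'$. By Markov's inequality, the event $E=\{Z\notin F\}\cup\{Z'\notin F'\}$ has probability at most $\varepsilon=2(C_0+1)/K^2$. We take $K$ so large that $\varepsilon<1$, so both sets are non-empty. By (8),
$$Q(z')-Q(z)\le2K\delta|\psi(z')-\psi(z)|+\delta^2/4\qquad(z\in F,\ z'\in F').\tag{9}$$

Define
$$f(x)=\inf_{z\in F}\{Q(z)+2K\delta|\psi(x)-\psi(z)|\}.$$
We have $f\le Q$ on $F$, and $f\ge Q-\delta^2/4$ on $F'$ by (9). It follows that $f$ is finite, and
$$|f(x)-f(x')|\le2K\delta|\psi(x)-\psi(x')|\qquad(x,x'\in\mathbb R^q).\tag{10}$$
Thus $f(Z')-f(Z)$ is at least $Q(Z')-Q(Z)-\delta^2/4$ outside $E$, and at least $-2K\delta|Z'-Z|$ on $E$.

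Every centred Gaussian vector $V$ satisfies $\mathbb E|V|^4\le3(\mathbb E|V|^2)^2$. Since $Q(Z')-Q(Z)=\langle Z'-Z,M(Z+Z')\rangle$ and $\mathbb E|M(Z+Z')|^2\le2\delta^2$, we get $\mathbb E\{Q(Z')-Q(Z)\}^2\le6\delta^4$. Hölder's inequality now gives
$$\mathbb Ef(Z')-\mathbb Ef(Z)\ge\delta^2\Big(\frac34-\sqrt{6\varepsilon}-2\cdot3^{1/4}K\varepsilon^{3/4}\Big).$$
As $K\varepsilon^{3/4}\to0$ for $K\to\infty$, we can fix $K$ such that the right side is at least $\delta^2/2$.

The left side depends only on the laws of $Z$ and $Z'$. By (6) and (10), it is at most $2K\delta b\,W_1(\mu_R,\mu_S)$. Therefore, for every admissible $p$,
$$W_1^2(\mu_R,\mu_S)\gtrsim\delta^2pL^2\asymp\delta^2p\ln(1/p).\tag{11}$$

**Choice of $p$.** By the first bound in (7), $p=1/(K^2q)$ is admissible. This gives the first term of $\Psi$.

For the second term, put $t=\delta^2/q\le2$ and $p=c\{t\ln(4/t)\}^{1/2}$, with $0<c\le1/8$. Since $\ln s\le\sqrt s$, we have $p\le(t/4)^{1/4}/4$. Hence $p\le1/4$ and $\ln(1/p)\ge\ln(4/t)/4$. The second bound in (7) is then $\lesssim c^2\delta^2$. By Markov's inequality, $p$ is admissible for a sufficiently small universal $c$, and (11) gives the second term of $\Psi$. ∎

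### A.3. Proof of Theorem 1(b)

Put $t=\delta^2/q\le1/3$ and
$$m=\Big\lfloor\min\Big\{\frac q{20},\ \frac1{40\sqrt{t\ln(4/t)}}\Big\}\Big\rfloor.$$

Suppose first that $m<2$. Then $\Psi(q,\delta)\gtrsim\delta^2$, so (1) gives the required bound for any $R$ with $d_W(R,R_0)=\delta$. Take $\lfloor q/2\rfloor$ independent pairs with correlation $\rho$, each split between the two groups, and one further independent coordinate if $q$ is odd. As $\rho$ runs from $0$ to $1$, the value $d_W^2(R,R_0)$ runs continuously from $0$ to $(4-2\sqrt2)\lfloor q/2\rfloor\ge q/3$. This settles the case, and from now on $m\ge2$.

**The matrix.** In Example 1, take
$$N_j=\Big\lfloor\frac q{20m}\Big\rfloor\,\big\lceil(m/j)^{3/4}\big\rceil.$$
Since $m\le\sum_j\lceil(m/j)^{3/4}\rceil\le5m$, we have $q/40\le N\le q/4$. The weights $\nu_j$ are non-increasing, and $\nu_j\asymp m^{-1/4}j^{-3/4}$.

Choose $\theta$ such that $(4-2\sqrt2)\Lambda=\delta^2$. As $\ln m\le\ln(4/t)$,
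$$\theta^2\le1200\,t\ln m\le m^{-2}.\tag{12}$$

The two groups are $B(x^{(i)},y^{(i)})$, $i=1,2$, built from independent copies of $(x,\zeta)$ and a common $\xi$. Append $q-4N$ independent standard normal coordinates to the second group, and let $R$ be the resulting correlation matrix.

By (3), the plane spanned by the two copies of $u$ is invariant under $R$ and $R_0$, and the two matrices agree on its orthogonal complement. On the plane they equal $\Lambda\left(\begin{smallmatrix}1&1\\1&1\end{smallmatrix}\right)$ and $\Lambda I$. Hence $d_W^2(R,R_0)=(4-2\sqrt2)\Lambda=\delta^2$. Making the two copies of $B$ identical shows that $\Delta_2\ge(4-2\sqrt2)2N\ge q/20$.

**Reduction to an integral.** Let $\Sigma$ be the covariance matrix of $(y^{(1)},y^{(2)})$. Its off-diagonal block is $\theta^2\mathbf 1\mathbf 1^{\rm T}$, where $\mathbf 1$ is the vector of ones. Its block-diagonal part $\Sigma_0=\operatorname{diag}(\Sigma_y,\Sigma_y)$ is positive definite. Put $\Omega_i=\operatorname{diag}(\nu_jw_j^{(i)})_{j\le m}$ and $\Omega=\operatorname{diag}(\Omega_1,\Omega_2)$.

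To couple $\mu_R$ with $\mu_{R_0}$, keep $x^{(1)},x^{(2)}$ and the appended coordinates fixed. Conditionally on them, couple $\mathcal N(0,\Sigma_0)$ with $\mathcal N(0,\Sigma)$ optimally for the norm $|\Omega^{1/2}\cdot|$. This coupling is given by a linear map that depends continuously on $\Omega$. Lemma 4(a), Lemma 2 and the independence of $x^{(1)}$ and $x^{(2)}$ give
$$W_2^2(\mu_R,\mu_{R_0})\lesssim\sigma^2N\,\mathbb E\,d_W^2(\Omega^{1/2}\Sigma\Omega^{1/2},\Omega^{1/2}\Sigma_0\Omega^{1/2})\lesssim\sigma^2N\int_0^\infty\{\mathbb Es(\tau)\}^2\,d\tau,\tag{13}$$
where $s(\tau)=\theta^2\mathbf 1^{\rm T}(\Sigma_y+\tau\Omega_1^{-1})^{-1}\mathbf 1$.

For positive definite $A$, one has $(\mathbf 1^{\rm T}A^{-1}\mathbf 1)^{-1}=\min_{\mathbf 1^{\rm T}c=1}c^{\rm T}Ac$. If $\mathbf 1^{\rm T}c=1$, then $c^{\rm T}\Sigma_yc=\theta^2+|c-\nu|^2$. Therefore
$$s(\tau)=\frac{\theta^2}{\theta^2+V(\tau)},\qquad V(\tau)=\min_{\mathbf 1^{\rm T}c=1}\sum_j\Big\{(c_j-\nu_j)^2+\frac{\tau c_j^2}{\nu_jw_j}\Big\}.$$

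**Bounding the integral.** Since $\sum_j\nu_jw_j\le1$, the Cauchy–Schwarz inequality gives $V(\tau)\ge\tau$. Minimizing a single summand over $c_j$ gives
$$\frac1{V(\tau)}\le\frac1{\nu_j^2}+\frac{w_j}{\tau\nu_j}\qquad(1\le j\le m).$$
Choose the $j\le\ell$ that minimizes $w_j$, and put $\tau_\ell=m^{-1/4}\ell^{-11/4}\ln m$. Lemma 4(b) then yields, for every $1\le\ell\le m$,
$$\mathbb Es(\tau)\lesssim\min\Big\{1,\ \frac{\theta^2}\tau,\ \theta^2m^{1/2}\ell^{3/2}\Big(1+\frac{\tau_\ell}\tau\Big)\Big\}.$$
We split the integral in (13) into three ranges.

- On $(0,\tau_m]$, take $\ell=m$. Then $\mathbb Es(\tau)\lesssim\min\{1,\theta^2\ln m/(m\tau)\}$, so this range contributes $\lesssim\theta^2m^{-1}\ln m$.
- On $[\tau_{\ell+1},\tau_\ell]$, the integrand is $\lesssim\theta^4m\ell^3$, and the interval has length $\lesssim m^{-1/4}\ell^{-15/4}\ln m$. Summing over $1\le\ell<m$ gives $\lesssim\theta^4m\ln m$.
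- The range $[\tau_1,\infty)$ contributes at most $\theta^4/\tau_1\lesssim\theta^4m^{1/4}$.

By (12), the whole integral is $\lesssim\theta^2m^{-1}\ln m$. Since $\sigma^2N\theta^2\asymp\delta^2$, we conclude that
$$W_2^2(\mu_R,\mu_{R_0})\lesssim\delta^2\,\frac{\ln m}m\lesssim\Psi(q,\delta).\qquad∎$$

## Appendix B. Proofs of the results of Section 4

### B.1. Proof of Corollary 1

Suppose that $\Delta_2\ge aq$. Applying Theorem 1(a) to $R_0$ and a matrix attaining $\Delta_2$ gives $\sup_{\mathcal G}T_2\gtrsim_aq$. Also $\sup_{\mathcal G}T_2\le q$, the squared diameter of the cube. Consequently
$$\mathcal D_2^{\rm BW}(R)\asymp_aq^{-1}d_W^2(R,R_0),\qquad \mathcal D_2^{\rm cop}(R)\asymp_aq^{-1}W_2^2(\mu_R,\mu_{R_0}).$$
Part (b) now follows from (1) and Theorem 1. Letting $t\to0$ gives the upper bound in (a).

For Gaussian $\mathcal G$ and any $R$, (1) gives $\sup_{\mathcal G}T_2\le\Delta_2/(2\pi)$. The lower bound in (a) then follows from the first term of $\Psi$ in Theorem 1(a). ∎

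### B.2. Proof of Theorem 2(a)

**The matrix.** In Example 1, take $m=\lfloor\{(q-2)/2\}^{1/3}\rfloor$, $N_j=m^2$ and $\theta^2=30\Lambda m^{-3}\ln m$. For $q\ge q_0$ we have $m\ge2$ and $\theta\le1$, and (3) holds with the prescribed $\Lambda$. The first group is $\xi$. The second is $B(x,y)$, followed by $q-1-2m^3\ge1$ independent standard normal coordinates. The resulting matrix $R$ is singular, and we perturb it at the end.

**The Bures–Wasserstein coefficients.** By (3), $R$ and $R_0$ differ only on a common invariant plane, where they equal $\left(\begin{smallmatrix}1&\sqrt\Lambda\\\sqrt\Lambda&\Lambda\end{smallmatrix}\right)$ and $\operatorname{diag}(1,\Lambda)$. The numerator of $\mathcal D_r^{\rm BW}$ is therefore $2(1+\Lambda^{r/2}-\sqrt{1+\Lambda^r})$. Since $\Delta_r\le2$,
$$\mathcal D_r^{\rm BW}(R)\ge1-\tfrac12\Lambda^{-r/2}.\tag{14}$$

**The copula-based denominators.** The set $\mathcal G$ contains the Gaussian copula in which the first variable equals one of the appended coordinates. For this copula, additivity of $W_2^2$ shows that $T_1$ and $T_2$ both equal the squared distance between the bivariate comonotonicity and independence copulas. Hence $\sup_{\mathcal G}T_r\gtrsim1$.

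**A coupling with independence.** Condition on $x$, and let $j_*$ maximize $|x_j|$. Put
$$\kappa=m(m-1)\theta^2,\qquad a=\frac{m\theta}{\sqrt{1+\kappa}},\qquad \xi'=\frac{\xi+m\theta\big(\zeta_{j_*}-m^{-1}\sum_l\zeta_l\big)}{\sqrt{1+\kappa}}.$$
Then $\xi'$ is standard normal and $\operatorname{Cov}(y,\xi')=ae_{j_*}$, where $e_j$ is the $j$-th unit vector. Thus $y-a\xi'e_{j_*}$ is independent of $\xi'$. With a fresh standard normal variable $\xi''$, set
$$y'=y+a(\xi''-\xi')e_{j_*}.$$
Given $x$, the vector $y'$ has the law of $y$ and is independent of $\xi'$. In particular, the conditional law of $(\xi',y')$ does not depend on $x$.

Keeping the appended coordinates fixed, we obtain a coupling of $U\sim\mu_R$, built from $(\xi,x,y)$, with $U'\sim\mu_{R_0}$, built from $(\xi',x,y')$. We have $\mathbb E(\xi-\xi')^2=2-2(1+\kappa)^{-1/2}\le m^2\theta^2$. Lemma 4 then gives
$$T_2(\mu_R)\le\mathbb E|U-U'|^2\lesssim m^2\theta^2+\sigma^2m^2a^2\,\mathbb Ew_{j_*}\lesssim\frac{\Lambda\ln m}m.\tag{15}$$

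**The numerator $T_1$.** By gluing, take $V\sim\mu_I$ optimally coupled with $U'$. The vectors $U$ and $U'$ have the same univariate margins, so
$$T_1(\mu_R)\le\mathbb E|U-V|^2-\mathbb E|U'-V|^2=2\,\mathbb E\langle U'-U,V-\tfrac12\mathbf 1\rangle.$$
Let $g_0,\dots,g_{2m}$ be the normalized indicator vectors of the first coordinate and of the $2m$ sets of identical coordinates of $B$. They are orthonormal, and $U'-U$ is always a linear combination of at most three of them. Hence
$$\langle U'-U,V-\tfrac12\mathbf 1\rangle\le\sqrt3\,|U'-U|\max_l|\langle g_l,V-\tfrac12\mathbf 1\rangle|.$$
By Hoeffding's inequality, each term in the maximum exceeds $s$ with probability at most $2e^{-2s^2}$. The maximum therefore has second moment $\lesssim\ln m$. The Cauchy–Schwarz inequality and (15) give $T_1(\mu_R)\lesssim(\Lambda/m)^{1/2}\ln m$. Since $m\asymp q^{1/3}$, both bounds on $\mathcal D_r^{\rm cop}$ follow.

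**Positive definiteness.** Replace $R$ by $(1-\varepsilon)R+\varepsilon I$. The appended coordinates remain independent, so the bound $\sup_{\mathcal G}T_r\gtrsim1$ is preserved. The quantities $T_r(\mu_R)$ and $\mathcal D_r^{\rm BW}(R)$ are continuous in $R$, by (1) and (2). In view of the slack in (14), all the claims hold for sufficiently small $\varepsilon>0$. ∎

### B.3. Proof of Theorem 2(b)

Let $(X,Z)\sim\mathcal N(0,R)$, with $X$ scalar, and put $\gamma=\operatorname{Cov}(Z,X)$. We may assume that $\gamma\ne0$. Set
$$\beta=(R_{22}+I)^{-1}\gamma,\qquad s=\beta^{\rm T}\gamma=|\beta|^2+\operatorname{Var}(\beta^{\rm T}Z),\qquad W=W_2(\mu_R,\mu_{R_0}).$$
Lemma 2 and $\Delta_2\ge1$ give $\mathcal D_2^{\rm BW}(R)\le4s$. Resampling the first coordinate shows that $\sup_{\mathcal G}T_2\le1$, so $\mathcal D_2^{\rm cop}(R)\ge W^2$.

Take $p=(q\ln q)^{-1/3}/4$, with $L$ as in (4). Then
$$p\sqrt q\asymp\frac1{L\sqrt p}\asymp q^{1/6}(\ln q)^{-1/3}\gtrsim1.\tag{16}$$
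It therefore suffices to prove that $W\gtrsim\sqrt s/(p\sqrt q)$.

Let $\chi=\Phi-1/2$, and let $\omega(x)=\phi(x)^{-1}\int_x^\infty\chi(z)\phi(z)\,dz$, as in Stein's method [14]. The function $\omega$ is even and continuous. It satisfies $0<\omega\le(2\pi)^{-1/2}$ and $\mathbb E\omega(X)=\mathbb E\{X\chi(X)\}=1/(2\sqrt\pi)$.

Let $g$ be bounded and Lipschitz, with derivative $\partial_\gamma g$ along $\gamma$. Since $Z-\gamma X$ is independent of $X$, integration by parts gives $\mathbb E\{\chi(X)g(Z)\}=\mathbb E\{\omega(X)\partial_\gamma g(Z)\}$. Couple $(X,Z)$ with $(X',Z')\sim\mathcal N(0,R_0)$ optimally on the copula scale. As $\mathbb E\{\chi(X')g(Z')\}=0$, we obtain
$$\mathbb E\{\omega(X)\partial_\gamma g(Z)\}\le W\sup|g|+\tfrac12\mathbb E|g(Z)-g(Z')|.\tag{17}$$

**Case 1: $p|\gamma|>\sqrt s/10$.** Take $g(z)=\sum_a\gamma_a\chi(z_a)$. The left side of (17) equals $\sum_a\gamma_a^2\,\mathbb E\{\omega(X)\phi(Z_a)\}$. This is $\gtrsim|\gamma|^2$, because $\mathbb P(|X|\le2,|Z_a|\le2)\ge1/2$. The right side is at most $W|\gamma|\sqrt q$. Hence $W\gtrsim|\gamma|/\sqrt q\gtrsim\sqrt s/(p\sqrt q)$.

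**Case 2: $p|\gamma|\le\sqrt s/10$.** We have
$$\mathbb E|\beta^{\rm T}\bar Z|\le\sqrt s\,(1+\sqrt q\,\mathbb E|X-\bar X|)=:\ell,$$
and $\ell\lesssim\sqrt s\,p\sqrt q$ by (4) and (16). Let $g(z)$ be $\beta^{\rm T}\bar z$ truncated to $[-10\ell,10\ell]$. Almost surely,
$$\partial_\gamma g(Z)=\mathbb 1\{|\beta^{\rm T}\bar Z|<10\ell\}\Big(s-\sum_a\beta_a\gamma_a\mathbb 1\{|Z_a|>L\}\Big).$$
By Markov's inequality, the first indicator vanishes with probability at most $1/10$. The left side of (17) is thus at least
$$\frac s{2\sqrt\pi}-\frac1{\sqrt{2\pi}}\Big(\frac s{10}+p|\beta||\gamma|\Big)\ge\frac s5.$$

For real $z,z'$, one has $|\bar z-\bar z'|\le|\Phi(z)-\Phi(z')|\max\{1/\phi(\bar z),1/\phi(\bar z')\}$. By (5) and the Cauchy–Schwarz inequality,
$$\mathbb E|g(Z)-g(Z')|\lesssim\frac{W|\beta|}{L\sqrt p}.$$
Combining this with (16) and (17) gives $s\lesssim W\sqrt s\,p\sqrt q$, as required. ∎

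## References

[1] E. Acerbi, N. Fusco, Semicontinuity problems in the calculus of variations, Arch. Ration. Mech. Anal. 86 (1984) 125–145.

[2] J. Ansari, Copulas farthest from independence in quadratic Wasserstein distance, preprint arXiv:2609.23940 (2026).

[3] R. Bhatia, T. Jain, Y. Lim, On the Bures–Wasserstein distance between positive definite matrices, Expo. Math. 37 (2019) 165–191.

[4] M. Catalano, H. Lavenant, Measures of dependence based on Wasserstein distances, preprint arXiv:2510.06034 (2025).

[5] S. De Keyser, I. Gijbels, High-dimensional copula-based Wasserstein dependence, Comput. Stat. Data Anal. 204 (2025) 108096. Numbering refers to arXiv:2404.07141.

[6] M. Gelbrich, On a formula for the $L^2$ Wasserstein metric between measures on Euclidean and Hilbert spaces, Math. Nachr. 147 (1990) 185–203.

[7] E. J. McShane, Extension of range of functions, Bull. Amer. Math. Soc. 40 (1934) 837–842.

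[8] G. Mordant, J. Segers, Measuring dependence between random vectors via optimal transport, J. Multivar. Anal. 189 (2022) 104912.

[9] V. M. Panaretos, Y. Zemel, Statistical aspects of Wasserstein distances, Annu. Rev. Stat. Appl. 6 (2019) 405–431.

[10] J. Park, I. Gaynanova, Fréchet regression of multivariate distributions with nonparanormal transport, preprint arXiv:2603.07014 (2026).

[11] D. Petz, Monotone metrics on matrix spaces, Linear Algebra Appl. 244 (1996) 81–96.

[12] S. Schrott, Couplings farthest from the independent Gaussian, preprint arXiv:2609.10467 (2026).

[13] E. Shao, J. Park, N. Punjabi, H. Jiang, I. Gaynanova, Fast distance computation of multivariate distributions via nonparanormal transport, preprint arXiv:2603.00322 (2026).

[14] C. Stein, Approximate Computation of Expectations, Institute of Mathematical Statistics, Hayward, 1986.
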